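# VALUE SETS IN VECTOR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Piecewise Smooth Fronts and Their Corners

The question is studied which hypersurfaces are fronts of optimal values of vector concave-convex fractional programs, in the range of values where the ratios are quasiconcave. It is answered, on bounded regions, for piecewise $C^2$ fronts with positive normals whose sheets are in general position. With four or more objectives such a front occurs if and only if each corner is purely convex or purely concave. With three objectives convex and concave creases may meet, and an explicit non-overlap condition decides exactly when. For polyhedral fronts with three objectives this criterion needs no general position. Every front that passes the test is produced by linear ratios over a compact convex set.

### 1. PIECEWISE SMOOTH FRONTS

Let $q\ge2$. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise, and $y>z$ means $y_k>z_k$ for all $k$. Put $\mathbf 1=(1,\dots,1)$ and $\Delta=\{u>0\mid\langle u,\mathbf 1\rangle=1\}$.

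Let $h_1,\dots,h_m$ be $C^2$ functions on $R^q$ whose first partial derivatives lie between two positive constants. Given finitely many nonempty index sets $J_i$, put

$$H=\min_i\max_{j\in J_i}h_j,\qquad E=\{H\le0\},\qquad\Gamma=\partial E=\{H=0\}.\tag{1.1}$$

We call $\Gamma$ a *piecewise smooth front*, and *polyhedral* if the $h_j$ are affine. Every line parallel to $\mathbf 1$ or to a coordinate axis meets $\Gamma$ exactly once. The bounds on the derivatives give $c_0>0$ such that

$$\min_k(y_k-z_k)\le-c_0|y-z|\qquad\forall y,z\in\Gamma.\tag{1.2}$$

The front is in *general position* if the following conditions hold.

(G1) At each $a\in\Gamma$ the gradients of those $h_j$ which vanish at $a$ are linearly independent.

(G2) For distinct $i,j,l$, all $2\times2$ and $3\times3$ minors of the Jacobian matrix of $(h_i,h_j,h_l)$ are nonzero on a dense subset of $\Gamma\cap\{h_i=h_j=h_l=0\}$.

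For affine $h_j$ both conditions hold for all coefficients outside a proper algebraic set. All fronts below are polyhedral or in general position.

Near $a\in\Gamma$, membership in $E$ is a monotone Boolean function of the statements $h_j\le0$ with $h_j(a)=0$. The point $a$ is called

- *convex* if $E$ is, near $a$, an intersection of sets $\{h_j\le0\}$;
- *concave* if $E$ is, near $a$, a union of such sets;
- *mixed* if it is neither convex nor concave.

A point that is both convex and concave is *regular*, that is, one $h_j$ describes $E$ near it. Regular points are dense in $\Gamma$. The normal at a regular point $y$ is denoted by $n(y)\in\Delta$.

The same Boolean function, applied to the statements $\langle\nabla h_j(a),d\rangle\le0$, defines the *tangent cone* $T_aE=\{d\mid H'(a;d)\le0\}$. For every $d\in\partial T_aE$ there are points $a+td+o(t)\in\Gamma$, $t\downarrow0$. By a *cone* we shall always mean a set of the form (1.1) with linear $h_j$. It need not be convex.

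Now let $K$ be a cone in $R^3$. A *crease* of $K$ is a ray $R_+d$ on which two facets with different normals $n,n'$ meet. It is convex or concave according to the type of the point $d$. Its *sector* is

$$\Sigma(d)=\operatorname{cone}\{nd,\ n'd\}\subset\{\mu\in R^3\mid\mu_1+\mu_2+\mu_3=0\}.$$

If $d$ has a zero coordinate, the sector is a single ray.

*Sector condition* (S. C.): the sector of a convex crease and the sector of a concave crease have no common interior point in this plane.

### 2. INTRODUCTION TO THE INVERSE PROBLEM

Let $X$ be a nonempty convex set in a real vector space. Let $N_k$ be concave and $D_k$ positive and convex on $X$, $k=1,\dots,q$. No continuity or compactness is required. Consider the program

$$\text{find}\quad\operatorname{Sup}^w\{Q(x)\mid x\in X\},\qquad Q=(N_1/D_1,\dots,N_q/D_q).\tag{2.1}$$

Its *value set* is the closure of $Q(X)-R^q_+$. The boundary of this set is its front of weakly optimal values.

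Put $r_k=-\infty$ if $D_k$ is affine and $r_k=0$ otherwise. The sets $\{Q_k\ge\alpha\}$ are convex for $\alpha\ge r_k$, so $Q$ is $r$-quasiconcave in the sense of Tran Quoc Chien [1]. The partially strong duality principle of [1] describes the part of the front lying above $r$. We ask what shapes this part can have.

The front $\Gamma$ is called *fractional at* $a\in\Gamma$ if there is a program (2.1) with $a>r$ whose value set coincides with $E$ near $a$.

**Remark.** The requirement $a>r$ is automatic under the quasiconcavity condition of [1], which says that for each $k$ either $N_k\ge0$ or $D_k$ is affine. Indeed, if $N_k\ge0$ and $a_k\le0$, there is $y\in\Gamma$ near $a$ with $y_k<0$. One can increase $y_k$ within the value set, but not within $E$.

The inverse problem has been studied for markets. Billera and Bixby [2] characterized the attainable sets for concave utilities. For quasiconcave utilities Weber realized all finite unions of translated negative orthants [3], and all compactly generated sets which become convex after rescaling the axes [4]. For two linear ratios on a polyhedron the front was described by Choo and Atkins [5] and by Malivert and Popovici [6]; it is a piecewise linear fractional curve. We know of no earlier characterization for three or more ratios. Our result is the following.

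**Theorem 2.1.** (Characterization Theorem.)
Let $\Gamma$ be a piecewise smooth front in $R^q$. Suppose that it is in general position, or that it is polyhedral and $q\le3$. Then the following statements are equivalent.

(i) $\Gamma$ is fractional at each of its points.

(ii) For every bounded open $\Omega\subset R^q$ there is a compact convex set $X\subset\{(x,v)\in R^q\times R^q\mid v>0\}$ such that the value set of $Q(x,v)=x/v$ on $X$ coincides with $E$ in $\Omega$.

(iii) If $q\ge4$, then $\Gamma$ has no mixed point. If $q=3$, then $T_aE$ satisfies the S. C. at every mixed point $a$. If $q=2$, there is no condition.

Thus the curvature of the sheets is unrestricted, and the only obstructions sit where convex and concave creases meet. Three planes can already produce one.

Several tools have earlier sources. The multipliers of Section 3 come from Dinkelbach's parametrization [7], as in the duality theory of [8]. Their use on tangent cones follows the idea of Mills' marginal value theorem [9]. The dimension count for products of subspaces is an elementary relative of the arguments of Mirandola and Zémor [10]. The exponential factor in Section 6 is a variant of the usual device for convexifying smooth fronts, see Li [11].

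The implication (ii) $\Rightarrow$ (i) is immediate. We prove (i) $\Rightarrow$ (iii) in Sections 3–5 and (iii) $\Rightarrow$ (ii) in Section 6. Examples are collected in the appendix.

### 3. MULTIPLIERS AND TANGENT CONES

Positive vector functions $u,v$ on a subset of $\Gamma$ are called *multipliers* if

$$\langle u(z)v(y),\,y-z\rangle\le0\qquad\text{for all }y,z\text{ in this subset}.\tag{3.1}$$

**Lemma 3.1.** If $\Gamma$ is fractional at $a$, then near $a$ it has multipliers with values in a compact subset of $\Delta$.

Proof. Let $z\in\Gamma$ be near $a$. Since $z>r$, the functions $N_k-z_kD_k$ are concave. They are nowhere simultaneously positive, because $z$ is a boundary point of the value set. Separate the convex set $\{N(x)-zD(x)\mid x\in X\}-R^q_+$ from the open positive orthant. This gives $u(z)\in\overline\Delta$ with

$$\langle u(z),N(x)-zD(x)\rangle\le0\qquad\forall x\in X.\tag{3.2}$$

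For $y\in\Gamma$ near $a$ choose $x^p\in X$ with $Q(x^p)\ge y-\mathbf 1/p$. Let $v(y)\in\overline\Delta$ be a cluster point of $D(x^p)/\langle D(x^p),\mathbf 1\rangle$. Then (3.2) gives (3.1).

Suppose that a cluster point $\bar u$ of $u$ at $a$ has $\bar u_k=0$. Near $a$ there is a point of $\Gamma$ which exceeds $a$ in every coordinate $l\ne k$. Hence some $x\in X$ has $Q_l(x)>a_l$ for all $l\ne k$. This contradicts the limit of (3.2). So all coordinates of $u$ are bounded away from zero near $a$.

Suppose that a cluster point $\bar v$ of $v$ at $a$ has $\bar v_k=0$. Choose $z\in\Gamma$ near $a$ with $z_l<a_l$ for all $l\ne k$. Then $\langle u(z)\bar v,a-z\rangle>0$, which contradicts the limit of (3.1). □

A pair of nonempty compact convex sets $U,V\subset\Delta$ *represents* a cone $K$ if for every $d\in\partial K$ there are $u(d)\in U$ and $v(d)\in V$ such that

$$\langle u\,v(d),d\rangle\le0\le\langle u(d)\,v,d\rangle\qquad\forall u\in U,\ \forall v\in V.\tag{3.3}$$

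In this case the function $\varphi(d)=\min_{v\in V}\max_{u\in U}\langle uv,d\rangle$ vanishes on $\partial K$. It increases strictly in the direction $\mathbf 1$, so

$$K=\{\varphi\le0\},\qquad\partial K=\{\varphi=0\}.\tag{3.4}$$

In particular $K$ is convex if $V$ is a point, and the complement of $K$ is convex if $U$ is a point.

**Lemma 3.2.** (a) If $\Gamma$ is fractional at $a$, then $T_aE$ has a representation.

(b) Let $(U,V)$ represent $K$ and let $b\in\partial K$. Then $T_bK$ is represented by sets $U'\subset U$, $V'\subset V$ such that

$$\langle uv',b\rangle\le0\le\langle u'v,b\rangle\qquad\forall u\in U,\ v\in V,\ u'\in U',\ v'\in V'.\tag{3.5}$$

In particular $U'V'\subset b^\perp$.

(c) If $K$ has a representation and $K+L=K$ for a subspace $L$, then it has one with $UV\subset L^\perp$.

Proof. (a) Let $U,V$ be the closed convex hulls of the cluster points at $a$ of the multipliers from Lemma 3.1. Given $d\in\partial T_aE$, take $y_t=a+td+o(t)\in\Gamma$. From (3.1) we get

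$$\langle u\,v(y_t),y_t-a\rangle\le0\le\langle u(y_t)\,v,y_t-a\rangle\qquad\forall u\in U,\ v\in V.$$

Divide by $t$ and let $t\downarrow0$ along a sequence on which $u(y_t)$ and $v(y_t)$ converge. This gives (3.3).

(b) The functions $u(d),v(d)$ in (3.3) are multipliers on $\partial K$. Apply the argument of (a) at $b$. The inequalities (3.3) pass to cluster points and to their convex hulls, which gives (3.5).

(c) For $b\in L$ we have $T_bK=K$. Apply (b) successively to the vectors of a basis of $L$. □

A subspace $P\subset R^q$ is called *indecomposable* if $sP\subset P$ holds only for multiples $s$ of $\mathbf 1$. We need two instances.

The first is $d^\perp$, where $d$ has no zero coordinate. Here $sP\subset P$ means that $sd$ is a multiple of $d$.

The second is the row space of a $3\times q$ matrix $G$, $q\ge4$, whose $3\times3$ minors are all nonzero. Here $sP\subset P$ means $G\operatorname{diag}(s)=CG$ for some matrix $C$. The columns of $G$ are then at least four eigenvectors of $C$, any three of them independent. Hence $C$ is scalar and $s$ is constant.

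**Lemma 3.3.** Let $U,V\subset\Delta$ be nonempty and $UV\subset P$, where $P$ is indecomposable. If $\dim\operatorname{span}U=\dim P$, then $V$ is a point. The same holds with $U$ and $V$ exchanged.

Proof. We have $(\operatorname{span}U)v=P$ for every $v\in V$. Hence $(v'/v)P=P$ for $v,v'\in V$, and $v=v'$. □

### 4. MIXED POINTS FOR FOUR OR MORE OBJECTIVES

**Theorem 4.1.** (Four Facet Theorem.)
Let $K\subset R^q$ be a cone which has a representation. Let $K+L=K$, where $L^\perp$ is three-dimensional and indecomposable. If neither $K$ nor its complement is convex, then $\partial K$ consists of four facets lying in four different hyperplanes. Moreover, some nonzero quadratic form on $R^q/L$ vanishes on the relative boundaries of these facets and on all $q$ coordinate axes.

Proof. Choose a representation with $UV\subset L^\perp$. Neither $U$ nor $V$ is a point, so by Lemma 3.3 both are segments, say $U=[u^1,u^2]$ and $V=[v^1,v^2]$. Put

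$$M_{ij}(d)=\langle u^iv^j,d\rangle,\qquad i,j=1,2.$$

Then $\varphi(d)$ is the value of the matrix game $M(d)$, with the row player maximizing. The linear map $M$ has rank three, since otherwise $K$ would be a half-space or a wedge, and $K$ or its complement would be convex. So $\ker M=L$, and the image of $M$ is a hyperplane $\Pi$ in the space of $2\times2$ matrices.

Call a matrix *chequered* if its diagonal entries have one strict sign and its other entries have the opposite strict sign. The value of such a game is $\det M/(M_{11}+M_{22}-M_{12}-M_{21})$. We proceed in three steps and write $i'=3-i$, $j'=3-j$.

(i) *$\Pi$ contains no singular chequered matrix.* Otherwise, by (3.4), $\det M$ vanishes on an open piece of a facet on which $M$ is chequered. It then vanishes on the whole hyperplane $F$ of that facet.

A two-dimensional space of singular $2\times2$ matrices has a common left or right null vector. For $M(F)$ this vector can be taken positive, because $M(F)$ contains a chequered matrix. If it is a left null vector, some $u\in U$ has both $uv^1$ and $uv^2$ normal to $F$, whence $v^1=v^2$. A right null vector gives $u^1=u^2$. Both conclusions are false.

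(ii) *There is no identity $M_{i'j}=\kappa M_{ij'}+\gamma M_{ij}$ with $\kappa>0$.* Such an identity would be the equation of $\Pi$. For small $\varepsilon>0$ and $\varepsilon'=\kappa\varepsilon/(1+\gamma\varepsilon)$ it is satisfied by

$$M_{i'j'}=1,\quad M_{ij'}=-\varepsilon,\quad M_{i'j}=-\varepsilon',\quad M_{ij}=\varepsilon\varepsilon',$$

contrary to (i).

(iii) A $2\times2$ game of value zero without a pure saddle point is chequered and singular. Hence by (i) the set $\partial K$ is the union of the four convex sets

$$F_{ij}=\{d\mid M_{ij}(d)=0,\ M_{i'j}(d)\le0\le M_{ij'}(d)\}.$$

Two forms in the same row or column of $M$ are not proportional, since $u^1\ne u^2$ and $v^1\ne v^2$. So $M_{i'j}$ and $M_{ij'}$ are nonzero forms on the hyperplane $M_{ij}=0$. By (ii) they are not positive multiples of each other there. Therefore $F_{ij}$ has interior points in this hyperplane.

The vectors $u^iv^j$ are positive, so (ii) with $\gamma=0$ shows that diagonally opposite forms are not proportional either. Thus the four hyperplanes are different.

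The required quadratic form is $\det M$. It is nonzero because $\dim\Pi=3$. The matrix $M(d)$ has a zero row or column on the relative boundary of $F_{ij}$, and it has rank at most one on each coordinate axis. □

Call a monotone Boolean function *pure* if it is a constant, a conjunction of variables or a disjunction of variables.

**Lemma 4.2.** From every impure monotone Boolean function one can obtain an impure function of three variables by fixing the remaining variables.

Proof. Take an impure restriction $f$ with the least number $p$ of variables. Clearly $p\ge3$. A *minterm* is a minimal set of variables whose truth forces $f$ to be true, and a *maxterm* is defined dually. Impurity means that there are at least two minterms, one of which is not a singleton. The same holds for maxterms.

Let $A\ne A'$ be minterms with $|A|\ge2$. Making all variables outside $A\cup A'$ false leaves an impure function. So $A\cup A'$ contains all variables. The dual statement holds for maxterms.

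If $\{x\}$ is a minterm, it follows that $f$ is the disjunction of $x$ with the conjunction of all other variables. Minimality then gives $p=3$. A singleton maxterm is treated dually.

In the remaining case the complements of the minterms are nonempty and pairwise disjoint. They cover all variables, since a variable common to all minterms is a singleton maxterm. Any two variables from different complements form a maxterm. Two such pairs share a variable, and their union contains all variables. So $p=3$. □

**Theorem 4.3.** (Rigidity Theorem.)
Let $q\ge4$. A front in general position is not fractional at any mixed point.

Proof. Suppose that $\Gamma$ is fractional at a mixed point $a$, and hence at all nearby points. By (G1) the $h_j$ vanishing at $a$ are part of a local coordinate system. By Lemma 4.2 there are points $b\in\Gamma$ arbitrarily near $a$ at which exactly three $h_j$ vanish and the Boolean function is impure. They form a relatively open subset of a triple intersection. By (G2) we can choose $b$ so that the three gradients span an indecomposable subspace.

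The cone $T_bE$ has a representation by Lemma 3.2. Neither it nor its complement is convex, and its boundary lies in three hyperplanes. This contradicts Theorem 4.1. □

### 5. MIXED POINTS FOR THREE OBJECTIVES

**Theorem 5.1.** (Sector Theorem.)
A cone $K\subset R^3$ which has a representation satisfies the S. C.

Proof. Let $d$ span a convex crease and $e$ a concave one. We may suppose that neither vector has a zero coordinate.

Apply Lemma 3.2(b) at $d$. By Lemma 3.3 one of $U',V'$ is a point. The complement of the wedge $T_dK$ is not convex, so $V'=\{v\}$. By (3.4) the set $U'v$ generates the polar cone of this wedge. The same reasoning applies at $e$ to the complementary wedge, and gives sets $\{u\}$ and $V''$. Hence

$$\Sigma(d)=\operatorname{cone}(U'vd),\qquad\Sigma(e)=\operatorname{cone}(uV''e).$$

Let $\mu=u'vd=\tau uv''e$ span a common ray, where $u'\in U'$, $v''\in V''$, $\tau>0$. Put $s=u/u'$ and $s'=v''/v$. The inequalities (3.5) at $d$ and at $e$ give

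$$\langle\mu,s\rangle\le0,\quad\langle\mu,1/s\rangle\le0,\quad\langle\mu,s'\rangle\ge0,\quad\langle\mu,1/s'\rangle\ge0.$$

The vector $\mu$ has the signs of $d$, and $\langle\mu,\mathbf 1\rangle=0$. Suppose that two coordinates of $d$ are positive, say the first two. Rescale $s$ so that $s_3=1$ and add the first two inequalities:

$$\mu_1(s_1+1/s_1-2)+\mu_2(s_2+1/s_2-2)\le0.$$

Thus $s$ is constant, $u'=u$ and $\mu=uvd$. If two coordinates of $d$ are negative, the last two inequalities give $v''=v$ and $\mu=\tau uve$ in the same way. In either case the sectors have at most one common ray. □

Lemma 3.2 and Theorems 4.3 and 5.1 prove (i) $\Rightarrow$ (iii). For the converse we first construct multipliers on a cone. Cut $\partial K$ along the creases and the coordinate planes into relatively open plane angles, called *cells*. Let $n^\sigma\in\Delta$ be the normal of the cell $\sigma$.

**Lemma 5.2.** Let $K\subset R^3$ satisfy the S. C. Then there are positive vectors $u^\sigma,v^\sigma$ with $u^\sigma v^\sigma=n^\sigma$ such that

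$$\langle u^\rho v^\sigma,y\rangle\le0\le\langle u^\rho v^\sigma,z\rangle\qquad\text{for all cells }\sigma,\rho\text{ and all }y\in\sigma,\ z\in\rho.\tag{5.1}$$

Up to positive scalar factors, these vectors change between adjacent cells as follows.

(a) Across a crease not lying in a coordinate plane, $v$ is unchanged if the crease is convex, and $u$ is unchanged if it is concave.

(b) In passing from $y_i<0$ to $y_i>0$ only the $i$-th coordinates change; $u_i$ increases and $v_i$ decreases.

Proof. (i) *Construction.* The coordinate planes cut $\partial K$ into six *parts*, one in each open orthant with mixed signs. Fix a part. Let $y_i,y_j$ be the coordinates with a common sign $\varepsilon=\pm1$, and let $k$ be the third index. Normalize points and normals by $y_k=-\varepsilon$, $n_k=1$.

The part becomes a polygonal line along which $|y_i|$ increases from zero and $|y_j|$ decreases to zero. Traverse this line, stopping at each corner to move $n$ linearly from the old normal to the new one. Put $\theta=n_i|y_i|$. In the order $(i,j,k)$ we have

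$$ny=\varepsilon(\theta,\,1-\theta,\,-1).$$

The quantity $\theta$ starts at $0$, ends at $1$ and increases on the edges. At a corner it sweeps the interval corresponding to the sector of the crease. For $\varepsilon=1$ it moves upwards at convex creases and downwards at concave ones. For $\varepsilon=-1$ the directions are reversed.

Let $\chi$ be the indicator function of the union of the intervals swept upwards at corners. Define

$$A_i=\exp\int_0^\theta\frac{\chi(t)}{t}\,dt,\qquad A_j=\exp\Big(-\int_0^\theta\frac{\chi(t)}{1-t}\,dt\Big),\qquad A_k=1,\qquad B=n/A.$$

By the S. C., $\theta$ never decreases inside an upward interval. So each such interval is traversed only once, at its own corner. Consequently $A$ changes only at upward corners and $B$ only at downward corners.

Put $(u,v)=(A,B)$ if $\varepsilon=1$ and $(u,v)=(B,A)$ if $\varepsilon=-1$. These vectors are constant on cells and satisfy (a).

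Next multiply $v$ and divide $u$ by a positive vector, constant on the part, so that $v_j=v_k$ at the end $y_i=0$ and $v_i=v_k$ at the end $y_j=0$. When this is done on all six parts, $v_j/v_k$ agrees on the two sides of a ray $y_i=0$. So does $u_j/u_k$, because $n_j/n_k=-y_k/y_j$ on that ray.

Finally multiply each $u_l$ and divide each $v_l$ by $\lambda^{\operatorname{sgn}y_l}$. The agreement of ratios is preserved, and (b) holds for large $\lambda$.

(ii) *Monotonicity.* We claim that on each part $u$ and $vy$ are continuous, piecewise smooth functions of a parameter, running from the end $y_i=0$ to the end $y_j=0$, such that $v_ky_k$ is constant and

$$u_i\,d(v_iy_i)+u_j\,d(v_jy_j)=0,\qquad\varepsilon v_iy_i\ \text{ and }\ \varepsilon u_i/u_j\ \text{ are nondecreasing}.\tag{5.2}$$

The constant factors introduced above do not affect this claim.

For $\varepsilon=1$ take $\theta$ as the parameter. Then $v_iy_i=\theta/A_i$ and $v_jy_j=(1-\theta)/A_j$. The two terms in (5.2) equal $(1-\chi)\,d\theta$ and $-(1-\chi)\,d\theta$, and $A_i/A_j$ is nondecreasing in $\theta$.

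For $\varepsilon=-1$ take the time of the traversal. The identity follows from $\langle n,dy\rangle=0$ on edges and from $\langle y,dn\rangle=0$ at upward corners. At downward corners $vy$ is constant. Further, $A_i|y_i|$ is nondecreasing, and $B_i/B_j$ changes only at downward corners, where it decreases. The claim is proved.

(iii) *The first inequality in* (5.1). Fix $z\in\rho$ and put $w=u^\rho$, $g=\langle w,vy\rangle$. By (5.2), on each part

$$dg=w_j\,\varepsilon\Big(\frac{w_i}{w_j}-\frac{u_i}{u_j}\Big)\,d(\varepsilon v_iy_i).\tag{5.3}$$

On the part containing $z$, the function $g$ is therefore largest at the parameter of $z$, where it vanishes.

On the opposite part, the positive terms of $g$ carry the factor $\lambda^{-2}$ and the negative terms carry $\lambda^2$. By (1.2), $g<0$ there for large $\lambda$.

On each of the other four parts, $z_i$ and $z_j$ have different signs. Suppose that $\operatorname{sgn}z_i=-\varepsilon$. Then $w_i/w_j$ carries the factor $\lambda^{-2\varepsilon}$, while $u_i/u_j$ does not depend on $\lambda$. For large $\lambda$, (5.3) shows that $g$ is largest at the end $y_i=0$. Likewise it is largest at $y_j=0$ if $\operatorname{sgn}z_j=-\varepsilon$.

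In both cases that end is shared with a part whose signs differ from those of $z$ in one place fewer. At the shared end the two limits of $vy$ are positive multiples of each other. Induction on the number of differing signs gives $g\le0$. There are finitely many cells, so one $\lambda$ serves for all $\rho$.

(iv) *The second inequality.* Replace $K$ by the closure of $-(R^3\setminus K)$, and replace $u(y),v(y)$ by $v(-y),u(-y)$. This reverses $\varepsilon$, exchanges the types of the creases and keeps $A,B$. The agreement of ratios and the form of the factors $\lambda^{\pm1}$ are preserved. Step (iii) for the new cone is the second inequality in (5.1).

Scalar factors restore the normalization $n^\sigma\in\Delta$. □

### 6. CONSTRUCTION OF FRACTIONAL PROGRAMS

Fix a bounded open set $\Omega\ne\emptyset$ and put $W=\Gamma\cap(\Omega+R\mathbf 1)$. This set is bounded and relatively open in $\Gamma$.

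**Lemma 6.1.** Suppose that a dense subset of $W$ carries multipliers with values in a compact subset of the open positive orthant. Then statement (ii) of Theorem 2.1 holds for $\Omega$.

Proof. Let $X$ be the closed convex hull of the points $(v(y)y,v(y))$. It is compact and $W\subset Q(X)$. By (3.1), $\langle u(z),x-vz\rangle\le0$ for all $(x,v)\in X$. So $x/v>z$ is impossible for $z$ in the dense subset, and hence for all $z\in W$.

Every point of $\Omega$ has the form $z+t\mathbf 1$ with $z\in W$. It belongs to the value set exactly when $t\le0$, and the same is true for $E$. □

A *weight* on a bounded, relatively open subset of $\Gamma$ is a bounded $R^q$-valued function $\beta$, defined at the regular points outside finitely many hyperplanes $y_k=\text{const}$. These points are dense. The weight is *admissible* if, for some $C$ and all such points $y,z$,

$$\langle n(z)e^{\beta(y)-\beta(z)},\,y-z\rangle\le C|y-z|^2.\tag{6.1}$$

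A weight $\gamma$ is *falling* if

$$\gamma_k(y)=s(y)+g_k(y)-\sum_c g_{k,c}(y)\,[y_k>c],\qquad k=1,\dots,q.$$

Here the sum is finite, the bracket is an indicator, $s$ is a bounded scalar function, and $g_k,g_{k,c}$ are Lipschitz with $g_{k,c}\ge0$. Sums of falling weights, and their products with nonnegative Lipschitz functions, are falling.

Let $O\subset R^q$ be bounded and open. A weight $\beta$ on $\Gamma\cap O$ is called *standard* in either of the following cases:

- $E$ is in $O$ an intersection of sets $\{h_j\le0\}$, and $\beta$ is falling;
- $E$ is in $O$ a union of such sets, and $\beta-\log n$ is falling.

Near a regular point the two cases agree, since $\log n$ is Lipschitz there.

**Lemma 6.2.** Standard weights are admissible.

Proof. Consider first $\beta=0$ in the case of an intersection. One of the defining functions has $h_j(y)\le0=h_j(z)$, and $\nabla h_j(z)$ is proportional to $n(z)$. Taylor's formula gives (6.1). In the case of a union, one of the defining functions has $h_j(z)\ge0=h_j(y)$. This gives $\langle n(y),y-z\rangle\le C|y-z|^2$, which is (6.1) for $\beta=\log n$.

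It remains to add a falling weight $\gamma$. Its scalar term multiplies the left side of (6.1) by a bounded positive factor, so we may omit it. Put $\xi=y-z$. Then $(\gamma_k(y)-\gamma_k(z))\operatorname{sgn}\xi_k\le C'|\xi|$, whence

$$e^{\gamma_k(y)-\gamma_k(z)}\xi_k\le\xi_k+C''|\xi|^2.$$

So (6.1) persists with a larger constant. □

For $q=3$ a mixed point lies on three sheets with independent gradients. Under our assumptions such points are isolated.

**Lemma 6.3.** Let $q=3$ and let $T_aE$ satisfy the S. C. at a mixed point $a$. Then some neighbourhood of $a$ in $\Gamma$ carries an admissible weight which is standard near each of its points other than $a$.

Proof. Translate $a$ to $0$ and take $u^\sigma,v^\sigma$ from Lemma 5.2. In the polyhedral case put $\beta=\log v^\sigma$ on $\sigma$. Then (5.1) gives (6.1) with $C=0$, and properties (a), (b) give the last assertion.

Now let $\Gamma$ be in general position. By (G2) no crease of $T_0E$ lies in a coordinate plane. Hence the creases of $\Gamma$ and its sections by the coordinate planes are, near $0$, $C^2$ arcs with different tangent rays. They cut $\Gamma$ into curved cells corresponding to the cells $\sigma$. A point $y$ of such a cell lies within $O(|y|^2)$ of $\sigma$, and $n(y)=n^\sigma+O(|y|)$.

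Choose a smooth function $\omega$ on the unit sphere, equal to $0$ near the convex creases of $T_0E$ and to $1$ near the concave ones. On the curved cell corresponding to $\sigma$ put

$$\beta(y)=\log v^\sigma+\omega(y/|y|)\log\big(n(y)/n^\sigma\big).\tag{6.2}$$

Cover a small punctured neighbourhood of $0$ in $\Gamma$ by finitely many narrow open circular cones with apex $0$, each meeting at most one dividing arc. We check that $\beta$ is standard in each of them.

Around a convex crease $\beta=\log v^\sigma$, and around a concave crease $\beta-\log n=-\log u^\sigma$. There property (a) applies. In the other cones $\Gamma$ lies in one sheet. The last term of (6.2) is then Lipschitz, because its first factor has gradient $O(1/|y|)$ and its second factor is a $C^1$ function vanishing at $0$. The first term is constant or, by (b), falling.

It remains to prove (6.1) in the whole neighbourhood. For small $\delta>0$, two points with $|y-z|<\delta|y|$ lie in a common cone of the cover, and Lemma 6.2 applies. If $|y-z|\ge\delta|y|$, replace $y,z$ by nearest points of the corresponding closed flat cells, and replace $n,\beta$ by their limits at $0$ along those cells. The left side of (6.1) becomes nonpositive by (5.1). The error is $O(|y|^2+|z|^2)=O(|y-z|^2)$. □

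**Proof of (iii) $\Rightarrow$ (ii) in Theorem 2.1.** For every $a\in\overline W$ choose a neighbourhood in $\Gamma$ and a weight $\beta^a$ on it. Take the standard weight $0$ at a convex point, the standard weight $\log n$ at any other concave point, and the weight of Lemma 6.3 at a mixed point. The last case occurs only for $q=3$. None of these neighbourhoods contains a mixed point other than its centre.

Take a finite subcover and a subordinate Lipschitz partition of unity $\{\pi_a\}$ on a neighbourhood of $\overline W$. Put $\beta=\sum\pi_a\beta^a$.

Near a mixed point $a$ we have $\beta=\beta^a$. Near any other point, $\beta$ is a convex combination of standard weights with Lipschitz coefficients, and is therefore standard. So $\beta$ is admissible near every point of $\overline W$. Since $\overline W$ is compact and $\beta$ is bounded, it is admissible on $W$.

For $\tau>0$ put

$$v(y)=e^{\beta(y)-\tau y},\qquad u(y)=n(y)/v(y).$$

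We have $te^{-\tau t}\le t$ for all real $t$, and $te^{-\tau t}\le t-\tau t^2$ for $t\le0$. The coordinates of $n(z)e^{\beta(y)-\beta(z)}$ are bounded below by some $c_1>0$. Hence (1.2) and (6.1) give

$$\langle u(z)v(y),y-z\rangle\le(C-\tau c_1c_0^2)\,|y-z|^2.$$

For large $\tau$ the functions $u,v$ are multipliers, and Lemma 6.1 applies. The proof of Theorem 2.1 is complete. □

### 7. APPENDIX: SOME EXAMPLES

**Example 1.** Consider the union of a convex wedge and a half-space,

$$E=\{h_1\le0,\ h_2\le0\}\cup\{h_3\le0\}.\tag{7.1}$$

Let $q=3$, $s\ge0$ and

$$h_1=y_1+6y_2+4y_3,\qquad h_2=y_1+y_2+y_3,\qquad h_3=(s+1)y_1+(s+6)y_2+(s+3)y_3.$$

There are three creases. In the orthant $(+,+,-)$ their sectors are spanned by the vectors $(\theta,1-\theta,-1)$ with the following values of $\theta$.

| Direction | Type | End values of $\theta$ |
|---|---|---|
| $(2,3,-5)$ | convex | $\frac1{10}$ and $\frac25$ |
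| $(3,2,-5)$ | concave | $\frac{3(s+1)}{5(s+3)}$ and $\frac35$ |
| $(2s-6,\,3s+1,\,-5s)$ | concave | $\frac{s-3}{10s}$ and $\frac{2(s+1)(s-3)}{5s(s+3)}$, for $s>3$ |

For $s\le3$ the third crease lies outside this open orthant. By Theorem 2.1 the front is fractional at all its points exactly when

$$3\le s\le\frac{11+\sqrt{265}}{6}.$$

**Example 2.** Let $q\ge4$. By Theorem 4.3 the front of (7.1), with linear $h_j$ in general position, is never fractional at the origin. One may take $h_j(y)=\sum_kk^{j-1}y_k$, $j=1,2,3$.

**Example 3.** For $q\ge4$ general position cannot be omitted from Theorem 2.1, and the case described in Theorem 4.1 does occur. Put

$$h_{st}(y)=\sum_k(k+s)(k+t)y_k,\qquad H=\min_{t\in\{2,3\}}\ \max_{s\in\{0,1\}}h_{st}.$$

With $m_p=\sum_kk^py_k$ we have $h_{st}=m_2+(s+t)m_1+st\,m_0$. The matrix $(h_{st}(y))$ always has a pure saddle point $(s(y),t(y))$. Otherwise the affine function $x\mapsto m_1+xm_0$ would change sign strictly on both $[0,1]$ and $[2,3]$. So $u_k(y)=k+s(y)$ and $v_k(y)=k+t(y)$ are multipliers on $\Gamma$, and Lemma 6.1 applies.

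The origin is nevertheless mixed. The points with $(m_0,m_1,m_2)=(-1,2,-4)$ lie on a convex crease, and those with $(m_0,m_1,m_2)=(-1,0,0)$ lie on a concave one. We do not classify all fronts outside general position for $q\ge4$.

**Remark 1.** The obstructions do not follow from quasiconcavity alone. The intersection of a polyhedral set (1.1) with a box is a finite union of polytopes $P_i$. Consider the convex set of tuples $(\lambda_i,\lambda_iy^i)_i$ with $y^i\in P_i$, $\lambda_i\ge0$, $\sum\lambda_i=1$. On it the functions $f_k=\min\{y^i_k\mid\lambda_i>0\}$ are quasiconcave, and their value set coincides with $E$ in the box.

**Remark 2.** The threshold $r$ of [1] cannot be dropped. Near any point $a<0$, every piecewise smooth front is the front of a program (2.1).

Indeed, write $\Gamma$ near $a$ as $\{x+t(x)\mathbf 1\mid x\in X\}$, where $X$ is a small closed ball in $\mathbf 1^\perp$. The function $\log(-x_k-t(x))$ is built from $C^2$ functions by finitely many maxima and minima. It is therefore a difference $A_k-B_k$ of convex functions. Then $N_k=-e^{A_k}$ is concave, $D_k=e^{B_k}$ is positive and convex, and $Q(x)=x+t(x)\mathbf 1$.
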